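# Causal Inference for Nonlinear Outcome Models with Subject-Specific Invalid Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majority rule for possibly invalid instruments asks that more than half of the candidates be valid for the entire population. This paper shows that the rule is needed only one subject at a time. Each subject may have their own unobserved minority of invalid instruments, acting in an arbitrary way. Every instrument can then be invalid in the population, and all of them can agree on a wrong answer. With a linear exposure model, we prove identification for unrestricted outcome models with full-support instruments, for monotone models with an unknown link and instruments of arbitrarily small support, and for location and log-linear models with binary instruments. The threshold of one half is sharp. In the last setting, with at most $s$ invalid instruments per subject, the minimax rate is $n^{-1/(4s+2)}$. We construct a uniformly valid confidence interval of that length, and an estimator that is $\sqrt n$-consistent and asymptotically normal at every fixed distribution.

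## 1 Introduction

Instrumental variables (IVs) allow causal effects to be learned despite unmeasured confounding. A valid IV has three properties:

- (A1) it moves the exposure;
- (A2) it reaches the outcome only through the exposure;
- (A3) it is unrelated to the unmeasured confounders.

Since (A2) and (A3) are hard to defend for any particular candidate, a large literature assumes only that most candidates satisfy them. This assumption remains demanding, because an IV counts as invalid once it has a direct effect in some subpopulation. A genetic variant may be pleiotropic only in smokers, and education may affect housing decisions directly only in some households. If different candidates fail in different subpopulations, no valid IV is left, even though each subject has very few invalid ones. We ask whether causal effects are still identified when these subpopulations are unobserved.

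### 1.1 Existing works

For linear outcome models, the majority rule was developed by Han (2008), Kang et al. (2016) and Bowden et al. (2016), and the plurality rule by Hartwig et al. (2017) and Guo et al. (2018). Later work treats uniformly valid inference (Guo, 2023) and multiple exposures (Mei et al., 2026); Kang et al. (2025) give a review. For nonlinear outcomes, Li and Guo (2020) combined the majority rule with the control function approach of Blundell and Powell (2004), allowing an unknown link. Their model is the starting point of this paper. Hartford et al. (2021) took the mode of flexible single-IV estimators. All of these works use one set of valid IVs for the whole population.

Other methods allow every IV to be invalid and impose different structure. They assume direct effects orthogonal to the IV strengths (Kolesár et al., 2015), a heteroskedastic or nonlinear exposure model (Lewbel, 2012; Tchetgen Tchetgen et al., 2021; Guo et al., 2022), or a heteroskedastic outcome with a specified form of confounding (Liu et al., 2023). None of these is assumed here.

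The closest work is Sun et al. (2023). They observed that, when at most $s$ IVs are invalid, interactions of more than $s$ IVs give valid moment conditions with no selection step. We borrow this idea. Their identification result requires the exposure to be correlated with such an interaction, which fails when its conditional mean is linear in the IVs.

### 1.2 Our results and contributions

We introduce the *individual majority rule*: every subject has at most $s<p/2$ invalid IVs among $p$ candidates, and the invalid set is latent and varies across subjects. Voting among IVs no longer works under this rule. We nevertheless obtain the following identification results.

| Outcome model | Support of the IVs | Identified quantity | Theorem |
|---|---|---|---|
| Unrestricted, including binary | $\mathbb R^p$ | Conditional average effects | 2.1 |
| Unknown link, or unknown additive dose-response | Any open box | Each subject's response curve | 2.2(b), (c) |
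| Any smooth monotone model, under a rank condition | Any open box | Each subject's response curve | 2.2(a) |
| Location, or log-linear binary | $\{0,1\}^p$ | The causal coefficient | 2.3 |

The threshold $p/2$ cannot be improved, and neither the support condition of Theorem 2.1 nor the rank condition can be dropped (Proposition 2.1). For binary IVs we also give an inference procedure and determine the minimax rate (Theorems 4.1 and 4.2). Theorems 2.1 and 2.2 concern identification only, and $p$ is fixed throughout.

### 1.3 Organization of the rest of the paper

Section 2 presents the model and the identification results. Section 3 describes the inference procedure and Section 4 its guarantees. The proofs are in the appendices.

## 2 Nonlinear outcome models and identifiability conditions

We observe i.i.d. copies of an outcome $y_i$, an exposure $d_i\in\mathbb R$, and candidate IVs $z_i\in\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_p\subseteq\mathbb R^p$. Baseline covariates are conditioned on and omitted from the notation. The potential outcomes and the exposure satisfy

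$$y_i^{(d)}=q(d,u_i),\qquad y_i=y_i^{(d_i)},\tag{1}$$

$$d_i=z_i^\top\gamma+v_i,\qquad \mathrm{Cov}(z_i,v_i)=0,\qquad \gamma_j\neq0\ \text{ for all } j.\tag{2}$$

We assume that $(d_i,z_i)$ has finite second moments and that $\mathrm{Cov}(z_i)$ is nonsingular, so $\gamma$ is identified. The function $q$ is unknown. The unobservable $u_i$ may have any dimension and any dependence on $v_i$. It may also contain functions of $z_i$, so (1) covers violations of both (A2) and (A3). Write

$$\mathrm{CATE}(d,d'\mid z)=\mathbb E\big[y_i^{(d)}-y_i^{(d')}\mid z_i=z\big].$$

A *structure* is a choice of $q$ and of the law of the unobservables. A quantity is *identified* if it takes the same value in any two structures that satisfy the stated conditions and give the same law of $(y_i,d_i,z_i)$.

### 2.1 Review of the majority rule

**Condition 2.1 (Population majority rule).** There is a fixed set $A\subseteq\{1,\dots,p\}$ with $|A|<p/2$ such that the law of $(u_i,v_i)$ given $z_i=z$ depends on $z$ only through $z_A$.

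The binary outcome model of Li and Guo (2020) satisfies this condition when $v_i$ is independent of $z_i$, as they assume for the CATE. To see this, let $u_i$ collect their confounder, their direct effect $z_i^\top\kappa$ and the outcome noise. Identification then follows by taking a median over the IVs.

### 2.2 A new identifiability condition

**Condition 2.2 (Individual majority rule).** Let $s<p/2$ be an integer. Each subject has an unobserved set $A_i\subseteq\{1,\dots,p\}$, independent of $z_i$, with $|A_i|\le s$. The law of $(u_i,v_i)$ given $A_i=A$ and $z_i=z$ depends on $z$ only through $z_A$.

Condition 2.1 is the case of constant $A_i$. In general $A_i$ may depend on the confounders, and the form of the violations is unrestricted. Like the condition of Li and Guo, Condition 2.2 concerns conditional laws and not only conditional means. The following example shows why.

**Example 2.1 (A unanimous wrong vote).** Let $p=3$ and $A_i=\{J_i\}$, with $J_i$ uniform on $\{1,2,3\}$. Let
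$$y_i=\beta d_i+u_i,\qquad u_i=3c\,\gamma_{J_i}z_{i,J_i}+e_i,$$
where $(e_i,v_i)$ is a nondegenerate centered normal vector independent of $(z_i,J_i)$. Every subject has two valid IVs, yet $\mathbb E[y_i-(\beta+c)d_i\mid z_i]=0$. All three ratio estimands equal $\beta+c$, and the overidentifying restrictions hold. Median, mode and voting estimators therefore converge to $\beta+c$. The results below identify $\beta$.

Let $\mathcal P_k$ be the space of complex-valued functions on $\mathcal Z$ that are sums of functions of at most $k$ coordinates each. Averaging over $A_i$ shows that Condition 2.2 implies

$$z\mapsto\mathbb E[\varphi(u_i,v_i)\mid z_i=z]\ \text{ belongs to }\mathcal P_s\ \text{ for every integrable }\varphi.\tag{3}$$

The difficulty is that $z^\top\gamma$ itself belongs to $\mathcal P_1$. Violations can thus imitate the exposure exactly in the mean, as they do in Example 2.1.

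### 2.3 Causal effects identification

#### Unrestricted outcome models

Fix a bounded function $\psi$ and one version of each conditional law. Suppose that $v_i$ has a density $f(v\mid z,A)$ given $(z_i,A_i)=(z,A)$, and define
$$g_A(d,v,z)=\mathbb E[\psi(y_i^{(d)})\mid v_i=v,z_i=z,A_i=A]\,f(v\mid z,A),\qquad g=\sum_A\mathbb P(A_i=A)\,g_A .$$
Our target is $\mathbb E[\psi(y_i^{(d)})\mid z_i=z]=\int g(d,v,z)\,\mathrm dv$. The data reveal $g$ only on a hyperplane, through
$$h(d,z):=\mathbb E[\psi(y_i)\mid d_i=d,z_i=z]\,f(d\mid z)=g(d,\,d-z^\top\gamma,\,z),$$
where $f(d\mid z)$ is the conditional density of the exposure.

**Condition 2.3 (Full support).** The vector $z_i$ has a positive density on $\mathbb R^p$, and each $g_A$ is bounded and continuous.

List the subsets of $\{1,\dots,p\}$ of size $p-s$ as $B_1,\dots,B_N$. For each $k$, choose a vector $a_k$ supported on $B_k$ with $a_k^\top\gamma=1$. Let $V_k$ be the space of vectors supported on $B_k$ and orthogonal to $\gamma$. Let $M_k$ be the operator that averages a function of $z$ over translations by the ball of radius $R$ in $V_k$, and put $W_k=M_k\prod_{l<k}(I-M_l)$.

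**Theorem 2.1.** *Suppose that Conditions 2.2 and 2.3 hold. There is a constant $C$ such that, for all $(d,v,z)$ and $R>0$,*
$$\Big|\,g(d,v,z)-\sum_{k=1}^N\{W_kh(d,\cdot)\}(z+ta_k)\Big|\le \frac{C|t|}{R},\qquad t=d-v-z^\top\gamma.\tag{4}$$
*Hence $\mathbb E[\psi(y_i^{(d)})\mid z_i=z]$ is identified. For bounded outcomes, taking $\psi(y)=y$ identifies the CATE.*

No index structure, monotonicity or effect homogeneity is required. The formula is linear in the observed regression $h$ and never decides which IVs are valid. It does use the tails of the IVs. The next two theorems avoid this.

#### Monotone outcome models

**Condition 2.4 (Smooth monotone model).** Each $\mathcal Z_j$ is an open interval, and $z_i$ has a positive density on $\mathcal Z$. The variable $u_i$ is scalar. The function $q$ is $C^\infty$ with $\partial_uq>0$, and $q(d,\cdot)$ maps $\mathbb R$ onto $\mathbb R$. The pair $(u_i,v_i)$ has a conditional density $f(u,v\mid z)$, and $G(u,v,z)=\int_{-\infty}^uf(u',v\mid z)\,\mathrm du'$ is bounded and $C^\infty$ on $\mathbb R^2\times\mathcal Z$, with $\partial_uG>0$.

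Models that are monotone in a scalar unobservable have been studied with valid IVs by Chesher (2003) and Torgovitsky (2015), among others. Let $r(d,\cdot)$ be the inverse of $q(d,\cdot)$. Define the marginal effect $\tau$ and the observable function $H$ by
$$\tau(d,y)=(\partial_dq)(d,r(d,y)),\qquad H(y,d,z)=\mathbb P(y_i\le y\mid d_i=d,z_i=z)\,f(d\mid z).$$

**Theorem 2.2.** *Under Conditions 2.2 and 2.4, $\tau$ is identified in each of the following models.*

*(a) The function $q$ is arbitrary, and the observed law satisfies this rank condition: for every $d$ and every nonempty open interval $O$, the restrictions to $O$ of the functions $H(\cdot,d,z)$, $z\in\mathcal Z$, span an infinite-dimensional space.*

*(b) $q(d,u)=q_0(\beta d+u)$, with $q_0$ and $\beta$ unknown.*

*(c) $q(d,u)=q_1(d)+u$, with $q_1$ unknown.*

*Each subject's curve $d\mapsto y_i^{(d)}$ is then identified as the solution of $\partial_dy^{(d)}=\tau(d,y^{(d)})$ through $(d_i,y_i)$.*

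The box $\mathcal Z$ may be arbitrarily small. Parts (b) and (c) have no rank condition and no exceptional parameter values. The condition in (a) holds, for instance, for every $q$ when $u_i$ is as in Example 2.1 and $e_i$ is correlated with $v_i$. The reason is that distinct translates of a normal distribution function are linearly independent on every interval.

#### Binary instruments

**Condition 2.5 (Known link).** We have $\mathcal Z=\{0,1\}^p$, every point of $\mathcal Z$ has positive probability, and one of two models holds.

- **(L)** $y_i^{(d)}=q_0(\beta d+u_i)$, with $q_0$ known and strictly increasing. Put $\psi(y)=\exp\{\lambda q_0^{-1}(y)\}$, where $\lambda\ne0$ is purely imaginary.
- **(M)** The outcomes are binary, $\mathbb P(y_i=1)>0$, and $\mathbb E[y_i\mid d_i,z_i]=e^{\beta d_i}\,\mathbb E[y_i^{(0)}\mid d_i,z_i]$. Put $\psi(y)=y$ and $\lambda=1$.

Model (M) is the multiplicative structural mean model (Robins, 1994), in which $e^\beta$ is a causal risk ratio. In both models, (2) and (3) give the reduced form

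$$\Theta(z):=\mathbb E[\psi(y_i)\mid z_i=z]=e^{\lambda\beta z^\top\gamma}Q(z),\qquad Q(z)=\mathbb E\big[e^{\lambda\beta v_i}\psi(y_i^{(0)})\mid z_i=z\big]\in\mathcal P_s.\tag{5}$$

Regard functions on $\{0,1\}^p$ as vectors with Euclidean norm $\|\cdot\|$. Let $\Pi_k$ be the orthogonal projection onto the orthogonal complement of $\mathcal P_k$.

**Lemma 2.1.** *Let $2s<p$, $Q\in\mathcal P_s$ and $\omega_1,\dots,\omega_p\in\mathbb C\setminus\{0\}$. Then $F(z)=Q(z)\prod_{j=1}^p\omega_j^{z_j}$ satisfies*
$$\|\Pi_sF\|\ \ge\ \|F\|_\infty\prod_{j=1}^{2s+1}\frac{|\omega_j-1|}{3(1+|\omega_j|)}.$$

**Theorem 2.3.** *Under Conditions 2.2 and 2.5, $\beta$ is identified.*

Lemma 2.1 shows where nonlinearity helps. A minority of invalid IVs per subject can imitate $z^\top\gamma$, but not its exponential. For $\omega_j=-1$, the lemma gives the known fact that the parity function has rational degree at least $p/2$.

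The next result marks the limits of the three theorems. Its first part is classical.

**Proposition 2.1.**

*(i) Each of Theorems 2.1–2.3 fails if $s\ge p/2$.*

*(ii) With bounded IVs and binary outcomes, the sign of the CATE is not identified in general, even when $s=1$ and $y_i^{(d)}=\mathbf 1(\beta d+u_i\ge0)$.*

*(iii) If $s\ge2$ and $\mathcal Z$ is bounded, Theorem 2.2(a) fails without the rank condition.*

## 3 Methodology

This section works under Condition 2.5. Let $K\ge1$ be a known constant with $|\beta|<K$. In model (L), take $\lambda=\mathrm i/(2K^2)$.

### 3.1 Step 1: Estimation of the reduced form

Let $\hat\gamma$ be the slope vector in the least squares regression of $d_i$ on $(1,z_i)$. Let $\hat\Theta(z)$ be the average of $\psi(y_i)$ over the subjects with $z_i=z$. If some cell is empty, define both arbitrarily.

### 3.2 Step 2: Estimation of $\beta$

For a candidate value $b$, remove the factor that $b$ implies in (5) and measure the interactions that remain. For $0\le k\le s$, define
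$$\hat L_k(b)=\big\|\Pi_k\big(e^{-\lambda bz^\top\hat\gamma}\,\hat\Theta\big)\big\|,\qquad \hat\beta_k\in\arg\min_{|b|\le K}\hat L_k(b).$$
The bound $s$ may be conservative. To adapt to this, let $\hat s$ be the smallest $k\le s$ with $\hat L_k(\hat\beta_k)\le n^{-1/3}$, and let $\hat s=s$ if there is none.

### 3.3 Step 3: Inference

Let $\mathrm{CI}$ be the smallest interval containing
$$\big\{b\in[-K,K]:\ \hat L_s(b)\le C_\alpha/\sqrt n\big\},\tag{6}$$
where $C_\alpha$ is the constant in Theorem 4.1. This is a test inversion in the style of Anderson and Rubin (1949) and Guo (2023). If the set (6) is empty, we reject the model, which gives a partial test of the individual majority rule.

## 4 Theoretical justifications

**Condition 4.1 (Data distribution).** We have $|\beta|<K$, $1/K\le|\gamma_j|\le K$ for all $j$, $\mathbb E d_i^2\le K$, and $\mathbb P(z_i=z)\ge1/K$ for all $z$. In model (L), $\mathbb E|q_0^{-1}(y_i)|\le K$. In model (M), $\mathbb P(y_i=1)\ge1/K$.

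Fix one of the two models, and let $\mathcal M$ be the class of structures satisfying Conditions 2.2, 2.5 and 4.1.

### 4.1 The minimax rate

**Theorem 4.1.** *(a) For each $\alpha\in(0,1)$ there are constants $C_\alpha$, $C$ and $n_0$, depending only on $(p,K,\alpha)$, such that for $n\ge n_0$,*
$$\inf_{\mathcal M}\ \mathbb P\Big(\beta\in\mathrm{CI},\ \ |\hat\beta_s-\beta|+\mathrm{length}(\mathrm{CI})\le Cn^{-1/(4s+2)}\Big)\ge1-\alpha .$$

*(b) If $K$ is large enough in terms of $p$, there is $c>0$ such that for all $n$,*
$$\inf_{\tilde\beta}\ \sup_{\mathcal M}\ \mathbb P\big(|\tilde\beta-\beta|\ge cn^{-1/(4s+2)}\big)\ge1/4,$$
*where the infimum is over all estimators.*

Letting validity vary across subjects therefore leaves the identification threshold unchanged but slows the worst-case rate. The least favorable violations come from the Padé approximant of the exponential function.

### 4.2 Asymptotic normality

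The least favorable distributions change with $n$, and faster rates hold at any fixed distribution. Let $s_0\le s$ be the smallest $k$ such that the function $Q$ in (5) belongs to $\mathcal P_k$.

**Theorem 4.2.** *For every fixed structure in $\mathcal M$, we have $\mathbb P(\hat s=s_0)\to1$ and*
$$\sqrt n\,(\hat\beta_{\hat s}-\beta)\overset{d}{\to}N(0,\sigma^2)\quad\text{for some }\sigma^2\in[0,\infty).$$
*Moreover, $\mathrm{length}(\mathrm{CI})=O_P\big(n^{-1/\{2(s-s_0+1)\}}\big)$.*

In particular, when $s_0=s$ the uniformly valid interval has parametric length, although no IV need be valid in the population. A similar contrast between uniform and pointwise rates is known for finite mixtures (Heinrich and Kahn, 2018).

## Appendix A: Proof of Theorem 2.1

Fix $(d,v)$. Each $W_k$ is a signed average over translations orthogonal to $\gamma$. The sum in (4) therefore evaluates $h(d,z')$ only at points with $z'^\top\gamma=z^\top\gamma+t=d-v$. At such points $h(d,z')=g(d,v,z')$. By linearity, it suffices to prove
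$$\Big|F(z)-\sum_k(W_kF)(z+ta_k)\Big|\le C|t|/R\qquad\text{for }F=g_A(d,v,\cdot).$$

By Condition 2.2 and continuity, $F$ depends only on $z_A$. Choose an index $c$ with $B_c\cap A=\emptyset$, so that $M_cF=F$. The operators $M_l$ commute, and telescoping gives
$$\sum_kW_kF=F-\prod_{l=1}^N(I-M_l)F=F.\tag{7}$$

Fix $k$. Since $2(p-s)>p$, there is an index $j\in B_k\cap B_c$. Let $\mathbf e_j$ be the $j$-th coordinate vector. The function $W_kF$ does not depend on $z_j$, so
$$(W_kF)(z+ta_k)=(W_kF)(z+x),\qquad x=t(a_k-\mathbf e_j/\gamma_j)\in V_k .$$
Translating the ball of radius $R$ in $V_k$ by $x$ changes its uniform distribution by at most $C\|x\|/R$ in total variation. Also, $\prod_{l<k}(I-M_l)F$ is bounded by $2^{k-1}\|F\|_\infty$. Hence
$$|(W_kF)(z+ta_k)-(W_kF)(z)|\le C|t|/R.$$
Summing over $k$ and using (7) proves (4).

The continuous function $h$ is determined by the observed law. Letting $R\to\infty$ identifies $g$, and integrating over $v$ finishes the proof. $\square$

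## Appendix B: Proof of Theorem 2.2

Take two structures with the same observed law, and mark the second with tildes. They share $\gamma$ and the smooth function
$$H(y,d,z)=G\big(r(d,y),\,d-z^\top\gamma,\,z\big)=\tilde G\big(\tilde r(d,y),\,d-z^\top\gamma,\,z\big).$$
Define the vector fields
$$X_j=\gamma_j^{-1}\partial_{z_j}+\partial_d+\tau\,\partial_y,\qquad \tilde X_j=\gamma_j^{-1}\partial_{z_j}+\partial_d+\tilde\tau\,\partial_y .$$
The $X_j$ commute with each other, and so do the $\tilde X_j$. The difference
$$E_{jk}=X_j-X_k=\tilde X_j-\tilde X_k=\gamma_j^{-1}\partial_{z_j}-\gamma_k^{-1}\partial_{z_k}$$
commutes with both families. Write $X_J=\prod_{j\in J}X_j$, and define $\tilde X_J$ similarly.

By (3), the function $z\mapsto\int_{v_1}^{v_2}G(u,v,z)\,\mathrm dv$ belongs to $\mathcal P_s$. Differentiating in $v_2$ gives $\prod_{j\in J}\partial_{z_j}G=0$ whenever $|J|=s+1$. The field $X_j$ annihilates $r(d,y)$, $d-z^\top\gamma$, and $z_k$ for $k\ne j$. Applying the chain rule in each structure yields
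$$X_JH=\tilde X_JH=0\qquad\text{whenever }|J|=s+1.\tag{8}$$

### B.1 A finite-dimensionality lemma

**Lemma B.1.** *Suppose that $\tau\neq\tilde\tau$ throughout $I\times O$, where $I$ and $O$ are open intervals. Let $w$ consist of $z$ and possibly further variables, ranging over an open set. Let $m\ge1$ and $S\subseteq\{1,\dots,p\}$ with $|S|\ge2m-1$. Suppose that a smooth function $\Phi(y,d,w)$, defined for $y\in O$ and $d\in I$, satisfies $X_J\Phi=\tilde X_J\Phi=0$ for all $J\subseteq S$ with $|J|=m$. Then, for each $d\in I$, the functions $\Phi(\cdot,d,w)$ span a finite-dimensional space.*

*Proof.* Let $\mathcal F$ be the class of smooth $\Psi$ such that, for every $d\in I$ and $k\ge0$, the functions $\partial_d^k\Psi(\cdot,d,w)$ span a finite-dimensional space as $w$ varies. This class is a vector space. It is closed under $\partial_y$, under $\partial_d$, and under multiplication by smooth functions of $(y,d)$. It is closed under $\partial_{z_j}$ because a finite-dimensional space of functions is closed under pointwise limits. We show that $\Phi\in\mathcal F$.

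*Step 1: if $X_j^m\Psi\in\mathcal F$ and $\tilde X_j^m\Psi\in\mathcal F$ for some $j$, then $\Psi\in\mathcal F$.*

Put $\partial=\gamma_j^{-1}\partial_{z_j}+\partial_d$. Let $\mathcal D_\ell$ be the set of operators $\sum_{a+b\le\ell}c_{ab}(y,d)\,\partial^a\partial_y^b$ with smooth coefficients. Since $\tau\ne\tilde\tau$, both $\partial$ and $\partial_y$ are combinations of $X_j$ and $\tilde X_j$ with smooth coefficients. Modulo $\mathcal D_{\ell-1}$, every element of $\mathcal D_\ell$ is therefore a combination of the products $X_j^a\tilde X_j^{\ell-a}$, and the order of the factors does not matter. If $\ell\ge2m-1$, then $a\ge m$ or $\ell-a\ge m$. Every element of $\mathcal D_\ell$ then has the form
$$T_0+T_1X_j^m+T_2\tilde X_j^m,\qquad T_0\in\mathcal D_{\ell-1},\quad T_1,T_2\in\mathcal D_{\ell-m}.$$

It follows that the vector $\boldsymbol\Psi=(\partial^a\partial_y^b\Psi)_{a+b\le\ell-1}$ satisfies
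$$\partial_y\boldsymbol\Psi-\mathbf M(y,d)\,\boldsymbol\Psi=\mathbf f,$$
where $\mathbf M$ is a smooth matrix and the entries of $\mathbf f$ lie in $\mathcal F$. Fix $d$. As $w$ varies, $\mathbf f(\cdot,d,w)$ stays in a finite-dimensional space. The ordinary differential operator $\partial_y-\mathbf M(\cdot,d)$ has a finite-dimensional kernel on $O$. Hence $\boldsymbol\Psi(\cdot,d,w)$ also stays in a finite-dimensional space.

Since $\ell$ can be arbitrarily large, this conclusion holds for every $\partial^a\Psi$, and hence for its $z_j$-derivatives. The identity $\partial_d^k=(\partial-\gamma_j^{-1}\partial_{z_j})^k$ now gives $\Psi\in\mathcal F$.

*Step 2: induction on $m$.*

The case $m=1$ follows from Step 1. Let $m\ge2$, and take distinct $j,k\in S$. For $J\subseteq S\setminus\{j,k\}$ with $|J|=m-1$,
$$X_JE_{jk}\Phi=X_{J\cup\{j\}}\Phi-X_{J\cup\{k\}}\Phi=0,$$
and likewise $\tilde X_JE_{jk}\Phi=0$. Since $|S|-2\ge2(m-1)-1$, the induction hypothesis gives $E_{jk}\Phi\in\mathcal F$.

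Now take $J\subseteq S$ with $|J|=m$, and fix $j\in J$. Then
$$0=X_J\Phi=\prod_{k\in J}(X_j+E_{kj})\,\Phi .$$
Every term of the expansion other than $X_j^m\Phi$ is obtained from some $E_{kj}\Phi$ by operations that preserve $\mathcal F$. Thus $X_j^m\Phi\in\mathcal F$. In the same way $\tilde X_j^m\Phi\in\mathcal F$, and Step 1 applies. $\square$

### B.2 Proof of parts (a) and (c)

Suppose that $\tau\ne\tilde\tau$ at some point, and hence on a rectangle $I\times O$. By (8), Lemma B.1 applies to $H$ with $m=s+1$ and $S=\{1,\dots,p\}$, because $p\ge2s+1$. Its conclusion contradicts the rank condition. This proves (a).

Call a solution of a nontrivial homogeneous linear differential equation with constant coefficients an *exponential polynomial*. An exponential polynomial that is bounded on $\mathbb R$ is a trigonometric sum, hence almost periodic. Therefore:

$$\text{no bounded, strictly increasing function on }\mathbb R\text{ is an exponential polynomial.}\tag{9}$$

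In model (c), $\tau=q_1'(d)$ and $\tilde\tau=\tilde q_1'(d)$. Suppose that they differ throughout an open interval $I$. The vector fields commute with translations in $y$, so Lemma B.1 applies to $H(y+t,d,z)$ with $O=\mathbb R$ and $w=(z,t)$. For $d\in I$, the translates of $H(\cdot,d,z)$ thus span a finite-dimensional space. This space contains all derivatives of $H(\cdot,d,z)$, which is therefore an exponential polynomial. This contradicts (9) and proves (c). $\square$

### B.3 Proof of part (b)

If $\beta=\tilde\beta=0$, then $\tau=\tilde\tau=0$. By symmetry, assume $\beta\neq0$. Replace the outcome by $q_0^{-1}(y)$ in both structures; this does not affect whether $\tau=\tilde\tau$. We then have
$$\tau\equiv\beta,\qquad \tilde\tau(y)=\tilde\beta/\phi'(y),\qquad \phi=\tilde q_0^{-1}\circ q_0 .$$

Put $m=s+1$ and
$$\Phi(y,z)=H(y,z^\top\gamma,z)=G(y-\beta z^\top\gamma,0,z).$$
This function is bounded and strictly increasing in $y$. Regard it as constant in $d$. Since $\tau$ and $\tilde\tau$ do not depend on $d$, the chain rule shows that $\Phi$ satisfies (8).

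Fix $z^0\in\mathcal Z$, and choose $\delta>0$ such that $z_j^0\pm\delta/|\beta\gamma_j|\in\mathcal Z_j$ for all $j$. For a nonempty open interval $O$, write $O^+=O+(-\delta,\delta)$.

**Claim.** *If a smooth function $\Psi(y,z)$ satisfies $X_1\cdots X_m\Psi=0$ on $\mathbb R\times\mathcal Z$ and vanishes on $O\times\mathcal Z$, then $\Psi(\cdot,z^0)=0$ on $O^+$.*

To prove the claim, let $\Psi_k=X_{k+1}\cdots X_m\Psi$. Then $\Psi_0=0$, $X_k\Psi_k=\Psi_{k-1}$, and each $\Psi_k$ vanishes on $O\times\mathcal Z$. We show by induction on $k$ that $\Psi_k(y,z)=0$ whenever $y\in O^+$, $z\in\mathcal Z$, and $z_j=z_j^0$ for $j\le k$.

From such a point, follow the line $t\mapsto(y+\beta t,\ z+t\mathbf e_k/\gamma_k)$, which is an integral curve of $X_k$. It reaches $O\times\mathcal Z$ at some $t$ with $|\beta t|<\delta$. Along the way it stays in $O^+\times\mathcal Z$ and leaves $z_1,\dots,z_{k-1}$ unchanged. Hence $\Psi_{k-1}$ vanishes on this segment, so $\Psi_k$ is constant on it and equals zero. The case $k=m$ is the claim.

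*Case 1: the open set $\{\tilde\tau\neq\beta\}$ is dense.* Let $O$ be an open interval contained in this set. By Lemma B.1, the restrictions of the functions $\Phi(\cdot,z)$ to $O$ span a finite-dimensional space $U$, which also contains their $z$-derivatives. Put $U'=U+\partial_yU+\cdots+\partial_y^{m-1}U$. Expanding $X_1\cdots X_m\Phi=0$ and using $\beta\neq0$ gives $\partial_y^mU\subseteq U'$. Thus $\partial_y$ maps $U'$ into itself.

By the Cayley–Hamilton theorem, some nonzero polynomial $\chi$ satisfies $\chi(\partial_y)\Phi=0$ on $O\times\mathcal Z$. The fields $X_j$ have constant coefficients, so the claim applies to $\chi(\partial_y)\Phi$. It shows that $\Phi(\cdot,z^0)$ is an exponential polynomial on $O^+$. By density, the sets $O^+$ cover $\mathbb R$. Hence $\Phi(\cdot,z^0)$ is real analytic and equals a single exponential polynomial on $\mathbb R$. This contradicts (9).

*Case 2: the set $\{\tilde\tau=\beta\}$ has nonempty interior.* Let $O$ be a connected component of the interior. On $O$ we have $\phi'=\tilde\beta/\beta>0$. After an increasing affine change of the index $\tilde\beta d+\tilde u$, we may assume that $\tilde\beta=\beta$ and that $\phi(y)=y$ on $O$.

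Put $\tilde\Phi(y,z)=\tilde G(y-\beta z^\top\gamma,0,z)$. Then $X_1\cdots X_m\tilde\Phi=0$ and $\Phi(y,z)=\tilde\Phi(\phi(y),z)$. Applying the claim to $\Phi-\tilde\Phi$ gives
$$\tilde\Phi(y,z^0)=\Phi(y,z^0)=\tilde\Phi(\phi(y),z^0)\qquad\text{for }y\in O^+.$$
By strict monotonicity, $\phi(y)=y$ on $O^+$. Hence $O^+\subseteq O$, which forces $O=\mathbb R$. Therefore $\tilde\tau=\tau$. $\square$

## Appendix C: Proofs of Lemma 2.1 and Theorem 2.3

*Proof of Lemma 2.1.* Fix $x\in\{0,1\}^p$. Put $J=\{1,\dots,2s+1\}$, and freeze the coordinates outside $J$ at their values in $x$. For $j\in J$, define
$$\Delta_jF=F|_{z_j=1}-F|_{z_j=0},\qquad \nabla_jF=\omega_jF|_{z_j=0}-F|_{z_j=1}.$$
The operator $\Delta_j$ annihilates functions that do not depend on $z_j$. The operator $\nabla_j$ annihilates $\omega_j^{z_j}$ times any such function. Moreover,
$$\omega_j^{x_j}\Delta_jF+\nabla_jF=(\omega_j-1)\,F|_{z_j=x_j}.$$
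Composing these identities over $j\in J$ gives
$$F(x)\prod_{j\in J}(\omega_j-1)=\sum_{S\subseteq J}\ \prod_{j\in S}\big(\omega_j^{x_j}\Delta_j\big)\prod_{j\in J\setminus S}\nabla_j\ F.$$

For each $S$, one of $S$ and $J\setminus S$ has more than $s$ elements. If $|J\setminus S|>s$, each summand of $Q$ is free of some $z_j$ with $j\in J\setminus S$, so the term vanishes. If $|S|>s$, the operator annihilates $\mathcal P_s$, so $F$ may be replaced by $\Pi_sF$. The right side is therefore at most
$$\|\Pi_sF\|_\infty\prod_{j\in J}\big\{2\max(1,|\omega_j|)+1+|\omega_j|\big\}\ \le\ \|\Pi_sF\|\prod_{j\in J}3(1+|\omega_j|)$$
in absolute value. Maximizing over $x$ finishes the proof. $\square$

*Proof of Theorem 2.3.* For $b\in\mathbb R$, put
$$F_b=e^{-\lambda bz^\top\gamma}\,\Theta=Q\prod_j\omega_j^{z_j},\qquad \omega_j=e^{\lambda(\beta-b)\gamma_j}.\tag{10}$$
Suppose that a second structure with coefficient $b$ gives the same observed law. Then $F_b\in\mathcal P_s$ by (5). By Lemma 2.1, either $\Theta\equiv0$ or some $\omega_j$ equals one.

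In model (M), $\Theta\not\equiv0$ and $\lambda=1$, so $b=\beta$. In model (L), take $|\lambda|$ so small that $\mathbb E\psi(y_i)\ne0$ and $|\lambda(\beta-b)\gamma_j|<2\pi$ for all $j$. Again $b=\beta$. $\square$

## Appendix D: Proof of Proposition 2.1

(i) Partition $\{1,\dots,p\}$ into sets $A\neq\emptyset$ and $A'$, each of size at most $s$. Let $e$ and $v$ be independent standard normal variables, independent of $z$. The identity
$$y=z_A^\top\gamma_A+e=d+(e-v-z_{A'}^\top\gamma_{A'})$$
describes two structures. One has $\beta=0$ and invalid set $A$; the other has $\beta=1$ and invalid set $A'$. With the appropriate law for $z$, they satisfy Condition 2.3 for $\psi(y)=\mathbf 1(y>0)$, Condition 2.4 together with each of (a)–(c), and model (L). For model (M), take $v$ bounded and $c>0$ small, and use the success probability $c\,e^{z_A^\top\gamma_A}=e^{d}\cdot c\,e^{-v-z_{A'}^\top\gamma_{A'}}$.

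(ii) Let $z,v,J,e$ be independent, with $v$ bounded, $J$ uniform on $\{1,\dots,p\}$, and $e$ uniform on $[0,1]$. Put
$$y^{(d)}=\mathbf 1\big\{e\le\tfrac12+\beta(d-v-p\,\gamma_Jz_J)\big\}.$$
Condition 2.2 holds with $A=\{J\}$. For small $|\beta|$, the threshold lies in $[0,1]$ throughout the exposure range. Averaging over $J$ gives $\mathbb P(y=1\mid d,z)=1/2$ for every such $\beta$. On that range, however, $\mathrm{CATE}(d,d'\mid z)=\beta(d-d')$.

(iii) Let $F_0$ be the standard normal distribution function. Let $F_1\ne F_0$ be a smooth distribution function with positive density that equals $F_0$ outside $[-1,1]$. Let $F_2$ be a smooth distribution function that is constant on $[-1,1]$. Take $v$ standard normal and independent of $z$. Put $\rho=1/\{2(1+v^2)\}$ and $x=\epsilon(v+z^\top\gamma)^2$.

In the first structure, $q(d,u)=u$, and the distribution function of $u$ given $(v,z)$ is
$$\rho\,(F_0+xF_1)+\{1-\rho(1+x)\}F_2.\tag{11}$$
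In the second structure, replace $F_1$ by $F_0$ in (11), and let $\tilde q(d,\cdot)$ be the inverse of
$$\tilde r(d,\cdot)=F_0^{-1}\circ\frac{F_0+\epsilon d^2F_1}{1+\epsilon d^2}.$$
The map $\tilde r(d,\cdot)$ is increasing and is the identity outside $[-1,1]$, so $F_2\circ\tilde r(d,\cdot)=F_2$. The two observed laws therefore coincide. Since $\tilde r$ depends on $d$, we have $\tilde\tau\not\equiv0$, while $\tau\equiv0$.

It remains to check Condition 2.2. The quantity $x$ is quadratic in $z$. It is thus an average, over sets $A$ of size two, of functions $x_A(v,z_A)=\epsilon\{v^2+O(1+|v|)\}$. These satisfy $-C\epsilon\le x_A\le C\epsilon(1+v^2)$, and $F_1'/F_0'$ is bounded. For small $\epsilon$, substituting $x_A$ for $x$ therefore gives a distribution function with positive density, in both structures. Taking $A_i$ uniform verifies Conditions 2.2 and 2.4. $\square$

## Appendix E: Proofs of Theorems 4.1 and 4.2

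Let $L_k(b)=\|\Pi_kF_b\|$, with $F_b$ as in (10). The pair $(\hat\gamma,\hat\Theta)$ is a function of the sample means of $\mathbf 1(z_i=z)$, $d_i\mathbf 1(z_i=z)$ and $\psi(y_i)\mathbf 1(z_i=z)$, for $z\in\{0,1\}^p$. Under Condition 4.1 these variables have bounded variances. Since the cell probabilities are bounded below, the function is smooth, with bounded derivatives, on a neighborhood of fixed radius around the population means. Chebyshev's inequality therefore gives constants $C_\alpha$ and $n_0$ such that

$$\inf_{\mathcal M}\ \mathbb P\Big(\max_{k\le s}\sup_{|b|\le K}|\hat L_k(b)-L_k(b)|\le C_\alpha/\sqrt n\Big)\ge1-\alpha\qquad\text{for }n\ge n_0.\tag{12}$$

### E.1 Proof of Theorem 4.1(a)

In model (M), $\|\Theta\|_\infty\ge1/K$. In model (L), $\|\Theta\|_\infty\ge|\mathbb E\psi(y_i)|\ge1-|\lambda|K\ge1/2$, and $|\lambda(\beta-b)\gamma_j|\le1$ for $|b|\le K$. In both models, therefore, $\|F_b\|_\infty\ge c$, $|\omega_j|\le C$ and $|\omega_j-1|\ge c|b-\beta|$, with constants depending only on $(p,K)$. Lemma 2.1 gives

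$$L_s(b)\ge c\,|b-\beta|^{2s+1}\qquad\text{for }|b|\le K.\tag{13}$$

Work on the event in (12). Since $L_s(\beta)=0$, the set (6) contains $\beta$, and hence also the minimizer $\hat\beta_s$. Every $b$ in that set has $L_s(b)\le2C_\alpha/\sqrt n$. By (13), it satisfies $|b-\beta|\le Cn^{-1/(4s+2)}$. $\square$

### E.2 Proof of Theorem 4.1(b)

We use the classical diagonal Padé approximant of the exponential (Baker and Graves-Morris, 1996, Chapter 1). The polynomial
$$N(x)=\sum_{k=0}^s\nu_kx^k,\qquad \nu_k=\frac{(2s-k)!\,s!}{(2s)!\,k!\,(s-k)!},$$
satisfies $N(0)=1$ and
$$e^xN(-x)-N(x)=O(x^{2s+1})\qquad\text{as }x\to0.\tag{14}$$

Take $\gamma_j=1$ for all $j$. Let $z$ be uniform on $\{0,1\}^p$, $v$ uniform on $[-1,1]$, and $A$ uniform over the sets of size $s$, all independent. For $k\le s$, the function $(v+z^\top\gamma)^k$ has degree at most $s$ in $z$. It is therefore the average over $A$ of bounded functions $D_{k,A}(v,z_A)$, with $D_{0,A}=1$. Put
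$$N_A(\theta)=\sum_{k=0}^s\nu_k\theta^kD_{k,A}.$$
The average of $N_A(\theta)$ over $A$ is $N\{\theta(v+z^\top\gamma)\}$. We compare the structures with $(\beta,\theta)=(0,\delta)$ and $(\beta,\theta)=(\delta,-\delta)$, for small $\delta>0$.

*Model (M).* Let $y^{(d)}=\mathbf 1\{e\le\frac14\exp(\beta d)\,N_A(\theta)\}$, where $e$ is an independent uniform variable on $[0,1]$. For small $\delta$, the threshold lies in $[1/8,1/2]$ whenever $|d|\le p+1$. Conditions 2.2 and 2.5 hold. Given the observed $(d,z)$, the two success probabilities are $\frac14N(\delta d)$ and $\frac14e^{\delta d}N(-\delta d)$. By (14), they differ by $O(\delta^{2s+1})$.

*Model (L).* We may take $q_0$ to be the identity. Let $f$ be the standard logistic density, and write $\partial$ for differentiation in its argument. It satisfies $|f^{(k)}(y-x)|\le C_kf(y)$ for $|x|\le1$. Given $(v,z,A)$, let $u$ have density $N_A(-\theta\partial)f$. For small $\delta$, this function lies between $f/2$ and $2f$ and integrates to one. Conditions 2.2 and 2.5 hold.

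With $x=\delta d$, the two densities of $y$ given $(d,z)$ are
$$\{N(-x\partial)f\}(y)\qquad\text{and}\qquad\{N(x\partial)f\}(y-x).$$
The Taylor series in $x$ of the second is the formal series $e^{-x\partial}N(x\partial)f(y)$. By (14), the two densities have the same Taylor coefficients through order $2s$. By Taylor's theorem, they differ by at most $C\delta^{2s+1}f(y)$.

In either model, both structures lie in $\mathcal M$ when $K$ is large. The $\chi^2$-divergence between their one-observation laws is at most $C\delta^{4s+2}$. Take $\delta=c\,n^{-1/(4s+2)}$ with $c$ small. The total variation distance between the two $n$-sample laws is then at most $1/2$. By Le Cam's two-point argument, every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of the two structures. $\square$

### E.3 Proof of Theorem 4.2

On $\{0,1\}^p$, the space $\mathcal P_k$ consists of the multilinear polynomials of degree at most $k$. We first show that

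$$\text{if }F\neq0\text{ has degree }k\le s,\text{ then }(z^\top\gamma)F\text{ has degree }k+1.\tag{15}$$

Write the top-degree part of $F$ as $\sum_{|S|=k}c_S\prod_{j\in S}\gamma_jz_j$. In the same basis, the part of $(z^\top\gamma)F$ of degree $k+1$ has coefficients $\sum_{j\in T}c_{T\setminus\{j\}}$, for $|T|=k+1$. Expanding the squares gives the standard up–down identity for subsets:
$$\sum_{|T|=k+1}\Big|\sum_{j\in T}c_{T\setminus\{j\}}\Big|^2=\sum_{|T|=k-1}\Big|\sum_{j\notin T}c_{T\cup\{j\}}\Big|^2+(p-2k)\sum_{|S|=k}|c_S|^2 .$$
The right side is positive because $2k<p$. This proves (15).

Let $s_0\le k\le s$, and put $\ell=k-s_0+1$. Expanding the exponential in (10) gives
$$\Pi_kF_b=\frac{\{\lambda(\beta-b)\}^\ell}{\ell!}\,\Pi_k\{(z^\top\gamma)^\ell Q\}+O(|b-\beta|^{\ell+1}).$$
By repeated use of (15), $(z^\top\gamma)^\ell Q$ has degree $k+1$, so the leading coefficient is nonzero. For $b\ne\beta$, (13) gives $L_k(b)\ge L_s(b)>0$. By compactness,

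$$L_k(b)\ge c\,|b-\beta|^{k-s_0+1}\qquad\text{for }|b|\le K,\tag{16}$$

where $c>0$ now depends on the structure. Taking $k=s$ and using (12) gives the stated length of $\mathrm{CI}$.

For $k<s_0$, we have $L_k(\beta)>0$, and $L_k(b)\ge L_s(b)>0$ for $b\neq\beta$. Hence $\min_{|b|\le K}L_k(b)>0$. On the other hand, $L_{s_0}(\beta)=0$. By (12), $\mathbb P(\hat s=s_0)\to1$. By (12) and (16), $\hat\beta_{s_0}-\beta=O_P(n^{-1/2})$.

Finally, put
$$\hat\xi(b)=\Pi_{s_0}\big(e^{-\lambda bz^\top\hat\gamma}\,\hat\Theta\big),\qquad \zeta=-\lambda\,\Pi_{s_0}\{(z^\top\gamma)Q\}\neq0 .$$
Since $|\beta|<K$, the first-order condition $\mathrm{Re}\,\langle\hat\xi'(\hat\beta_{s_0}),\hat\xi(\hat\beta_{s_0})\rangle=0$ holds with probability tending to one. The derivative $\hat\xi'$ converges in probability to $\zeta$, uniformly on shrinking neighborhoods of $\beta$. Therefore
$$\hat\beta_{s_0}-\beta=-\frac{\mathrm{Re}\,\langle\zeta,\hat\xi(\beta)\rangle}{\|\zeta\|^2}+o_P(n^{-1/2}).$$
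The vector $\hat\xi(\beta)$ is a smooth function of sample means with finite variances, and it vanishes at the population means. The central limit theorem and the delta method complete the proof. $\square$
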